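# Collective Matrix Completion for Every Coalition of Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collective matrix completion pools several partially observed matrices with common rows, and its guarantees concern the total error. We ask whether a single estimator can serve every coalition of sources as well as that coalition could serve itself. Statistically it can, up to an additive term that is needed only for very narrow sources. Our main result is a polynomial-time estimator whose squared error on every set of columns simultaneously is of order $r(d+D)/p$, up to logarithms. Here $d\times D$ is the size of the collective matrix, $p$ is the sampling rate, and $r$ is the rank of the chosen columns alone. The other columns may have any rank, and no incoherence or separation is assumed. The question therefore has an efficient solution when $D\lesssim d$. When $D\gg d$ and the sources are narrow, we prove that low-degree estimators must fail. For binary sources, this lower bound matches our upper bound in a polynomial range of dimensions.

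## 1 Introduction

Low-rank matrix completion estimates a matrix from noisy observations of some of its entries. Alaya and Klopp (2019) extended the theory to $V$ sources that share $d$ users and have $D$ columns in total. Each source has its own exponential family or loss function. Their estimator penalizes the nuclear norm of the concatenated parameter matrix $M$. At sampling rate $p$, its squared Frobenius error is of order $\operatorname{rank}(M)(d+D)/p$.

**Motivations.** Sources often belong to different parties, and each party cares about its own columns. A coalition $S$ of sources, with $D_S$ columns and parameter matrix $M^S$, can leave the pool and run the same method alone. It then obtains an error of order
$$\operatorname{rank}(M^S)\,(d+D_S)/p. \tag{1}$$
The collective guarantee can be much weaker than (1), because unrelated sources raise the rank of $M$. Completing each source separately can also be much weaker, because the cost $d$ is then paid once per source. We ask:

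*Is there one estimator that achieves (1) for all $2^V-1$ coalitions, and can it be computed efficiently?*

Coalitions overlap, and we do not know which of them have low rank. Choosing a good partition of the sources therefore does not settle the question.

**Main contributions and related literature.** We assume only that $M$ has bounded entries.

1. One estimator achieves (1) for every $S$, up to the additive term $|S|\log(eV/|S|)/p$. This term cannot be removed in general (Corollary 1 and Proposition 2).
2. A polynomial-time estimator achieves $\operatorname{rank}(M^S)(d+D)/p$ for all $S$ simultaneously, up to logarithms (Theorem 2). This is (1) when $D\lesssim d$.
3. For low-degree estimators, $D$ cannot be replaced by $D_S$. For binary sources, the full factor $D/d$ can be necessary (Theorem 4).

Consider, for example, $D=d$ single-column sources. Half of them form an unknown rank-one matrix and the others are arbitrary. The collective and the separate guarantees are both vacuous on the rank-one half. Theorem 2 gives a mean squared error of order $1/(pd)$ per entry there, up to logarithms.

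We know of no earlier completion guarantee that holds for all coalitions. Transfer methods protect one designated target (He et al., 2024; Liu, Xie and Weng, 2025). Work on shared subspaces estimates a structure common to all sources (Yang and Ma, 2025; Agterberg, 2026). High-rank completion assumes that the columns lie in a union of subspaces (Eriksson et al., 2012). Robust completion allows more hostile outlying columns than we do, but it requires them to be few (Chen et al., 2016) or pays for their number in the error (Klopp et al., 2017).

The closest algorithmic result is due to Hardt and Moitra (2013). From exact and complete data, they find an $r$-dimensional subspace of $\mathbb R^d$ that contains more than a fraction $r/d$ of the points; see also Diakonikolas et al. (2021). For $p=1$ and $D\ge d$, Theorem 2 becomes nontrivial at the same threshold, up to logarithms. It also allows noise, missing entries and nonlinear links.

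Several ingredients come from elsewhere. Coalitional stability of shared models was studied by Donahue and Kleinberg (2021). Theorem 1 adapts sleeping experts (Freund et al., 1997), as used in multi-group learning (Blum and Lykouris, 2020; Tosh and Hsu, 2022), with a second-order update as in Wintenberger (2017). Removing high-leverage points and counting them by a determinant follows Dunagan and Vempala (2004) and Cohen et al. (2016). Abdullah et al. (2014) use a different iterated PCA for nearest neighbor search. Our lower bound uses the cumulant method of Schramm and Wein (2022), on a binary analogue of the planted vector problem (Mao and Wein, 2021). The new step is Lemma 1. It is an oracle inequality for all column sets at once, and its leading constant is close enough to one for it to be iterated.

**Organization of the paper.** Section 2 sets up the problem. Section 3 treats exponential families, Section 4 general losses, and Section 5 computational limits. Proofs are in the appendices.

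### 1.1 Preliminaries

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the operator, Frobenius, nuclear and entrywise norms. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$. For a set $J$ of columns, $A^J$ is the corresponding submatrix, and we identify a coalition with its columns. We assume $d\ge2$ and put $L=\log(d+D)$. Constants $c,C>0$ depend only on $\gamma$, $\kappa$, $\omega_\pm$ and the tail constants introduced below.

**Definition 1.** Let $H$ have columns $h_j$, and let $\Lambda>0$. The *ridge leverage* of $j$ in a set $\Gamma\ni j$ is
$$\operatorname{lev}_j(\Gamma)=h_j^\top\big(\Lambda^2I+H^\Gamma (H^\Gamma)^\top\big)^{-1}h_j .$$

## 2 Coalitions in collective matrix completion

Let $M=(M^1,\dots,M^V)\in\mathbb R^{d\times D}$ satisfy $\|M\|_\infty\le\gamma$, where $M^v$ has $d_v$ columns. Each entry $e=(i,j)$ belongs to a source $v(e)$. It carries a response $X_e$ and a mask $B_e\sim\mathrm{Bernoulli}(\pi_e)$, and all these variables are independent. We observe $B_e$ and $Y_e=B_eX_e$. Put $\|A\|_\Pi^2=\sum_e\pi_eA_e^2$.

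**Assumption 1.** We have $p\le\pi_e\le\kappa p$ for all $e$.

The estimators may use $p$ and the constants in the assumptions. They know neither the $\pi_e$ nor any rank.

**Definition 2.** Let $r_S=1\vee\operatorname{rank}(M^S)$. The *price* of an estimator is
$$\operatorname{price}(\widehat M)=\sup_{\|M\|_\infty\le\gamma}\ \max_{\emptyset\ne S\subseteq[V]}\ \frac{\mathbb E\|(\widehat M-M)^S\|_F^2}{r_S(d+D_S)/p}.$$

When all sources have the same width $m$, we use the two aspect ratios
$$x=D/d,\qquad y=d/m .$$

Nuclear norm pooling has a polynomial price even with two sources. We show this for the program without the entrywise constraint, which is the one that the proximal algorithm of Alaya and Klopp addresses.

**Proposition 1.** Let $d$ be a power of $4$. Take two fully observed $d\times d$ sources with standard Gaussian noise, and $\gamma=1$. For $d$ large, the minimizer of $\frac12\|Y-W\|_F^2+\lambda\|W\|_*$ has price at least $c\sqrt d$, for every choice of $\lambda$, including data-driven ones.

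## 3 Exponential family noise

Here $X_e$ has density $h^v(t)\exp(tM_e-G^v(M_e))$, where $v=v(e)$.

**Assumption 2.** For some $K>0$ and all $v$, we have $0<\omega_-\le (G^v)''\le\omega_+$ on $[-\gamma-1/K,\gamma+1/K]$.

Define the score $\psi_e(w)=X_e-(G^{v(e)})'(w)$. Assumption 2 gives $\mathbb Ee^{t(X_e-\mathbb EX_e)}\le e^{\omega_+t^2/2}$ for $|t|\le 1/K$. Hence, for $|w|\le\gamma$,
$$\mathbb E\psi_e(w)=\omega_e(w)(M_e-w),\qquad \omega_e(w)\in[\omega_-,\omega_+],\qquad \mathbb Ee^{|\psi_e(w)|/C}\le2. \tag{2}$$
Theorems 1 and 2 use Assumption 2 only through (2).

### 3.1 Aggregation of the coalitions

Split the entries into two halves by fair coins. For each coalition $S$ and each $a\in\{1,2\}$, let $\widehat M_{S,a}$ be any estimator of $M^S$ that has entries in $[-\gamma,\gamma]$ and does not use the data in half $a$.

To estimate half $a$, start from the weights $w_S=w_S^0:=2^{-|S|}\binom V{|S|}^{-1}$ and visit its entries in a fixed order. At entry $e$, output
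$$\widetilde M_e=\frac{\sum_{S\ni v(e)}w_S\,(\widehat M_{S,a})_e}{\sum_{S\ni v(e)}w_S}.$$
Then, for each $S\ni v(e)$, put $z_S=\eta\big((\widehat M_{S,a})_e-\widetilde M_e\big)$ and multiply $w_S$ by
$$\exp\big\{B_e\big(z_S\psi_e(\widetilde M_e)-c_0z_S^2\big)\big\}.$$
The constants $\eta$ and $c_0$ are fixed in the proof.

**Theorem 1.** Let Assumption 2 hold, and let the $\pi_e$ be arbitrary. For every $t>0$, with probability at least $1-4e^{-t}$, every coalition satisfies
$$\|(\widetilde M-M)^S\|_\Pi^2\le C\Big(\sum_{a=1}^2\|\widehat M_{S,a}-M^S\|_\Pi^2+|S|\log\frac{eV}{|S|}+t\Big).$$

Theorem 2 of Alaya and Klopp (2019) states the following. Suppose that Assumption 2 holds, that $\pi_e\ge p$, and that all row and column sums of $(\pi_e)$ are at most $\mu$. Then, with probability at least $1-4/(d+D)$, their estimator has squared Frobenius error at most $C\operatorname{rank}(M)(\mu+\log^3(d\vee D))/p^2$.

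We apply their estimator to each coalition and each half, with $\mu=\kappa p(d+D_S)$. The failure event contributes at most $Cd$ to the risk. Integrating the bound of Theorem 1 gives the following.

**Corollary 1.** Let Assumptions 1 and 2 hold, and let $pd\ge L^3$. Then, for every $S$,
$$\mathbb E\|(\widetilde M-M)^S\|_F^2\le\frac Cp\Big(r_S(d+D_S)+|S|\log\frac{eV}{|S|}\Big).$$
For equal widths, $\operatorname{price}(\widetilde M)\le C\big(1+\log(e\vee x)/m\big)$.

The last claim follows from $s\log(eV/s)\le(s+y)\log(e(1\vee x))$, for $s\le V$. The logarithmic term is necessary.

**Proposition 2.** Let Assumptions 1 and 2 hold, with equal widths, $x\ge4$ and $pd\ge L^3$. Then every estimator has price at least $c\log(x)/m$.

### 3.2 Estimation procedure in polynomial time

Computing $\widetilde M$ takes time exponential in $V$. The next procedure never enumerates coalitions. It projects the columns on nested subspaces whose dimension bound halves at each level. A column that obstructs the next halving is retired with its current estimate. Early retirement costs variance, but a low-rank set can contain only a few such columns.

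Let $T=\lfloor\log_2d\rfloor+1$ and $R_t=d2^{-t}$.

> **Algorithm 1: Peel$(\Lambda)$.** Start with $P_0=I_d$ and $\Gamma=[D]$. For $t=0,\dots,T-1$:
>
> 1. Receive a matrix $Z_t$ and set $H_t=P_tZ_t$.
> 2. While some $j\in\Gamma$ has $\operatorname{lev}_j(\Gamma)\ge R_t/(4D)$ in $H_t$, remove it from $\Gamma$. Its output is column $j$ of $H_t$.
> 3. Let $P_{t+1}$ project on the left singular vectors of $H_t^\Gamma$ whose singular values exceed $\Lambda$.
>
> Columns that are never retired have output $0$.

**Lemma 1.** Algorithm 1 always satisfies $\operatorname{rank}P_t\le R_t$. Let $\Lambda\ge1$ and $0<\varepsilon\le1$. Suppose that, at every level, $H_t=P_t(A+F_t)+N_t$, where $|F_t|\le\Phi$ entrywise, $\|A+F_t\|_\infty\le\gamma$, and
$$\|N_t\|\le\Lambda,\qquad \max_j\|N_t^{\{j\}}\|_F^2\le\frac{\varepsilon^2\Lambda^2R_t}{24D}. \tag{3}$$
Then, for every $J\subseteq[D]$ and every $d\times|J|$ matrix $M_0$ of rank at most $r$, the output $\widehat A$ satisfies
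$$\|\widehat A^J-M_0\|_F\le(1+\varepsilon)\|A^J-M_0\|_F+3\sqrt T\,\|\Phi^J\|_F+CL\Lambda\sqrt r .$$

We use Algorithm 1 to denoise stochastic gradient steps. Set
$$\beta=\frac{\omega_-}{\kappa\omega_+},\qquad \sigma_n=(1-\beta/4)^n\sqrt d,\qquad q_n=\frac1{p\sigma_n^2},\qquad \Lambda_n=C_1L\sigma_n\sqrt{d+D}.$$
Below, $C_1$ is a large constant and $c_1\le1$ is a small one.

> **Algorithm 2: Peel-Impute.** Start with $W=0$ and call all entries *fresh*. For $n=0,1,\dots$, as long as $q_n\le c_1/L^2$:
>
> 1. Run Peel$(\Lambda_n)$, forming each $Z_t$ as follows. Draw every fresh entry, observed or not, independently with probability $q_n$. Drawn entries cease to be fresh. If $e=(i,j)$ has just been drawn and $(P_t)_{ii}\le R_t/\sigma_n^2$, set
> $$(Z_t)_e=W_e+\frac{B_e\psi_e(W_e)}{\kappa\omega_+pq_n}.$$
> Otherwise set $(Z_t)_e=W_e$.
> 2. On the entries that are still fresh, replace $W$ by the output of Peel, clipped to $[-\gamma,\gamma]$.
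>
> Return $\widehat M=W$.

The estimate of an entry is frozen once that entry has been drawn. This is what lets the analysis work with at most one observation per entry. The procedure requires $O(L^2)$ singular value decompositions and $O(DL)$ updates of the leverages.

**Theorem 2.** Let Assumptions 1 and 2 hold. With probability at least $1-(d+D)^{-2}$, simultaneously for all $J\subseteq[D]$,
$$\|(\widehat M-M)^J\|_F^2\le C\min_{r\ge1}\Big\{\frac{r(d+D)L^6}{p}+\sum_{i>r}s_i^2(M^J)\Big\}.$$

The failure event contributes at most $\gamma^2$ to the risk. Running Algorithm 2 either on the whole matrix or on each source separately therefore gives the following.

**Corollary 2.** Under Assumptions 1 and 2, there is a polynomial-time estimator with price at most
$$CL^6\Big(1+\min\Big\{\frac Dd,\ \frac d{\min_vd_v}\Big\}\Big).$$

**Remark 1.** Taking $J=[D]$ recovers the rate of Alaya and Klopp under near-uniform sampling, up to logarithms. For any other $J$, the bound does not involve the parameters outside $J$. Any fraction of the columns may thus have arbitrary bounded parameters without affecting the guarantee for the rest.

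## 4 General losses

We now drop the parametric model. Source $v$ has a loss $\ell^v(X,w)$ that is convex and uniformly Lipschitz in $w$. The target $M_e$ minimizes $\mathcal R_e(w)=\mathbb E\ell^{v(e)}(X_e,w)$.

**Assumption 3.** We have $|M_e|\le\gamma$. On $[-\gamma,\gamma]$, the risk is differentiable and $\mathcal R_e'(w)=\omega_e(w)(w-M_e)$, with $0<\omega_-\le\omega_e(w)\le\omega_+$.

This is a two-sided strengthening of the Bernstein condition. It holds for the quantile loss when the quantile lies in $[-\gamma,\gamma]$ and the density lies between $\omega_-$ and $\omega_+$ there. It does not cover the hinge loss with binary labels.

Let $-\psi_e(w)$ be a subgradient of $\ell^{v(e)}(X_e,\cdot)$ at $w$. This score is bounded and satisfies (2). Moreover, $\mathcal R_e(w)-\mathcal R_e(M_e)\le\omega_+(w-M_e)^2/2$. We obtain the following.

**Theorem 3.** Theorems 1 and 2 hold with Assumption 3 in place of Assumption 2. In particular, under Assumptions 1 and 3, with probability at least $1-(d+D)^{-2}$, every coalition satisfies
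$$\sum_{e:\,v(e)\in S}\pi_e\big(\mathcal R_e(\widehat M_e)-\mathcal R_e(M_e)\big)\le CL^6\,r_S(d+D).$$

## 5 Computational limits

An estimator has *degree $k$* if each of its entries is a polynomial of degree at most $k$ in the variables $(B_e,Y_e)$. Lower bounds at polylogarithmic degree are standard evidence of computational hardness. They are not proofs against all polynomial-time algorithms.

**Theorem 4.** Let Assumption 2 hold, with equal widths and $\pi_e\equiv p$. Let $d$ be even, $x\ge2$ and $1\le k\le d/2$. Every estimator of degree $k$ has price at least $ck^{-9}\,\Xi$, where

(i) $\Xi=\min\{\sqrt x,\ \sqrt y,\ pd\}$ for arbitrary families;

(ii) $\Xi=\min\{px,\ (xy)^{1/4},\ \sqrt y,\ pd\}$ if all sources are Bernoulli.

**Remark 2.** Suppose that $D$ is polynomial in $d$ and that $pd\ge d^{\Omega(1)}$. If $x\wedge y$ is at most polylogarithmic, Corollary 2 gives a polylogarithmic price in polynomial time. If $x\wedge y\ge d^{\Omega(1)}$, part (i) gives a polynomial price at degree $d^{o(1)}$, although the statistical price is at most logarithmic.

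For Bernoulli sources with constant $p$ and $2\le x\le y^{1/3}$, the upper and lower bounds are both of order $D/d$, up to powers of $L$ and $k$. For single-column sources this range is $2d\le D\le d^{4/3}$.

**Remark 3.** A weaker bound follows from a reduction in the style of Ma and Wu (2015). Take Bernoulli sources with $m=1$, $p=1/2$ and $d\le D\le d^2$. Let $k_1=d^{1/2-\epsilon}$ and $k_2=D^{1/2-\epsilon}$, with $0<\epsilon<1/6$. We claim that an estimator with price $o(k_1k_2/d)$ detects a $k_1\times k_2$ biclique planted in a uniformly random $d\times D$ bipartite graph. This is conjectured to be impossible in polynomial time (Brennan and Bresler, 2020).

To see the claim, keep each bit with probability $\tanh(\gamma/2)$, replace it by a fair bit otherwise, and apply the mask. In the planted case, $M$ equals $\gamma$ on the biclique and $0$ elsewhere. The coalition of planted columns has error $o_P(k_1k_2)$, and the full coalition gives $\|\widehat M\|_F^2=O_P(k_1k_2D/d)$. Consider
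$$\sum_{e:\,B_e=0}\widehat M_e(2X_e-1)\big/\|\widehat M\|_F .$$
Given $M$ and the input of the estimator, its variance is at most $1$. Its conditional mean is $0$ under the null. In the planted case, the conditional mean is at least of order $\sqrt{k_1k_2d/D}\to\infty$.

## 6 Conclusion

Sources can be pooled so that every coalition keeps the rate it would have alone, up to a logarithmic term for very narrow sources. Up to logarithms, this can be done in polynomial time when $D\lesssim d$ or when each source has at least about $d$ columns. Between these regimes, low-degree estimators pay a polynomial price.

We determined the exponent of that price only for binary sources with constant $p$ and $x\le y^{1/3}$. The other cases remain open, as does the optimal logarithmic factor in Theorem 2.

## Appendix A. Proofs

**Basic facts about matrices.** Let $f(\Gamma)=\log\det(I+H^\Gamma(H^\Gamma)^\top/\Lambda^2)$. Ridge leverages decrease when $\Gamma$ grows, and
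$$\sum_{j\in\Gamma}\operatorname{lev}_j(\Gamma)=\sum_i\frac{s_i^2(H^\Gamma)}{s_i^2(H^\Gamma)+\Lambda^2},\qquad f(\Gamma)-f(\Gamma\setminus j)=-\log(1-\operatorname{lev}_j(\Gamma))\ge\operatorname{lev}_j(\Gamma). \tag{4}$$

We also use the matrix Bernstein inequality (Tropp, 2012, Theorem 6.2, after dilation). Let the $\xi_a$ be independent and centered, with $\mathbb E|\xi_a|^l\le l!\,\nu b^{l-2}$ for $l\ge2$. Let the $A_a$ be fixed matrices whose two dimensions sum to at most $d+D$. Put $s=\|\sum A_aA_a^\top\|\vee\|\sum A_a^\top A_a\|$. For any fixed $C'$, with probability at least $1-(d+D)^{-C'}$,
$$\Big\|\sum_a\xi_aA_a\Big\|\le C\Big(\sqrt{\nu sL}+bL\max_a\|A_a\|\Big). \tag{5}$$

### A.1 Proof of Proposition 1

Let $R=\sqrt d$ and $M^1=0$. Let $M^2$ be the Kronecker product of an $R\times R$ Hadamard matrix and the $R\times R$ all-ones matrix. Then $M$ has $R$ nonzero singular values, all equal to $s=d^{3/4}$. Let $P$ project on its column space, and write $Y=M+E$. With probability tending to one,
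$$\|E\|\le3\sqrt d=o(s),\qquad \|PE^1\|_F^2=(1+o(1))Rd.$$
The minimizer $W$ soft-thresholds the singular values of $Y$ at $\lambda$.

If $\lambda\ge s/2$, then $\|W\|\le(1/2+o(1))s$. Hence $\|W-M\|_F^2\ge(1/4-o(1))d^2$, whereas the benchmark of the full coalition is $3Rd$.

If $\lambda<s/2$, let $\widehat P$ project on the top $R$ left singular vectors of $Y$. Then $\|W^1\|_F\ge(1/2-o(1))\|\widehat PE^1\|_F$. By Wedin's theorem, $\|\widehat P-P\|=o(1)$, and this difference has rank at most $2R$. Hence $\|W^1\|_F^2\ge(1/4-o(1))Rd$, whereas the benchmark of the first source is $2d$.

One of the two cases has probability at least $1/3$, which proves the claim. ∎

### A.2 Proof of Theorem 1

Fix a half $a$. Condition on the split and on the estimators $\widehat M_{S,a}$. At entry $e$, write $\psi=\psi_e(\widetilde M_e)$, and let $\bar\psi$ be its mean given the past.

By (2), $|\bar\psi|\le2\gamma\omega_+$ and $\mathbb Ee^{z\psi}\le e^{z\bar\psi+C_0z^2}$ for small $|z|$. Set $c_0=C_0+(2\gamma\omega_+)^2$. Since $|z_S|\le2\gamma\eta$, for $\eta$ small we have
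$$\mathbb Ee^{z_S\psi-c_0z_S^2}\le e^{z_S\bar\psi-z_S^2\bar\psi^2}\le1+z_S\bar\psi .$$
The definition of $\widetilde M_e$ gives $\sum_{S\ni v(e)}w_Sz_S=0$. The total weight is therefore a supermartingale, and the final weights satisfy $\mathbb E\sum_Sw_S^{\rm fin}\le1$.

Now put $g_e=M_e-\widetilde M_e$ and $h_e=(\widehat M_{S,a})_e-M_e$. Then $z_S=\eta(g_e+h_e)$ and $\bar\psi=\omega_eg_e$. For $\eta\le\omega_-/(16c_0)$,
$$\log\mathbb Ee^{-z_S\psi+c_0z_S^2}\le-z_S\bar\psi+2c_0z_S^2\le-\tfrac14\eta\omega_-g_e^2+\eta\omega_+h_e^2 .$$
For $\eta$ small, both terms on the right have absolute value at most $1$. We use $e^{b-b'}-1\le2b-b'/2$, for $b,b'\in[0,1]$, and average over $B_e$. This shows that
$$\Psi_S=\frac{w_S^0}{w_S^{\rm fin}}\exp\Big\{\eta\sum_e\pi_e\big(\tfrac18\omega_-g_e^2-2\omega_+h_e^2\big)\Big\}$$
has expectation at most $1$. The sum runs over the entries of $S$ in half $a$.

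With probability at least $1-2e^{-t}$, both $\sum_Sw_S^{\rm fin}$ and $\sum_Sw_S^0\Psi_S$ are at most $e^t$. The exponent in $\Psi_S$ is then at most $2t+2\log(1/w_S^0)$ for every $S$. Adding the two halves proves the theorem. ∎

### A.3 Proof of Proposition 2

Let $N=\lfloor x\wedge e^{d/8}\rfloor$. The hypotheses give $N\ge4$ and $\log N\ge c\log x$. By the Varshamov–Gilbert bound, there are $u_1,\dots,u_N\in\{\pm1\}^d$ at pairwise Hamming distance at least $d/4$.

Give each source an independent uniform label $z_v\in[N]$. Set $M^v=\alpha u_{z_v}\mathbf 1^\top$, with $\alpha^2=c\log N/(pdm)\le\gamma^2$. The Kullback–Leibler divergence between two labels is at most $Cpdm\alpha^2$. By Fano's inequality, each source has Bayes risk at least $c\log N/p$.

The labels partition the sources into at most $N$ rank-one coalitions. Their benchmarks sum to at most $(Nd+D)/p\le2D/p$. The price is therefore at least $cV\log N/(2D)$. ∎

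### A.4 Proof of Theorem 2

Let $N$ be the number of stages executed. In each of them $1\le\sigma_n\le\sqrt d$, so $N\le CL$ with $C$ independent of $c_1$. The stopping rule gives $\sigma_N^2<L^2/(c_1p)$.

*Step 1: each stage satisfies the hypotheses of Lemma 1.* The matrix $W$ does not change during stage $n$. Put
$$\varrho_e=\frac{\pi_e\,\omega_e(W_e)}{\kappa p\,\omega_+}\in[\beta,1].$$
Define three matrices.

- $A_e=W_e+\varrho_e(M_e-W_e)$ if $e$ is fresh at the start of the stage, and $A_e=W_e$ otherwise.
- $(F_t)_e=-\varrho_e(M_e-W_e)$ if $e$ was drawn in this stage before level $t$, and $0$ otherwise.
- $\Phi_e=|M_e-W_e|$ if $e$ is drawn during this stage, and $0$ otherwise.

Then $|F_t|\le\Phi$ and $\|A+F_t\|_\infty\le\gamma$.

Condition on all draws before level $t$ and on the data at the drawn entries. This determines $W$ and $P_t$, and it leaves the law of the fresh data unchanged. Call row $i$ *heavy* if $(P_t)_{ii}>R_t/\sigma_n^2$. Since $\operatorname{tr}P_t\le R_t$, at most $\sigma_n^2$ rows are heavy. We can write
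$$Z_t=A+F_t+E+E'.$$
Here $E'$ is supported on the heavy rows and $\|E'\|_\infty\le2\gamma$. The matrix $E$ vanishes on those rows and has independent centered entries. By (2), these entries satisfy the moment condition in (5) with $\nu,b\le C\sigma_n^2$.

Each column of $E'$ has norm at most $2\gamma\sigma_n$. Applying (5) to $E$ and using $\sigma_n\le\sqrt d$ gives
$$\|E+E'\|\le CL\sigma_n\sqrt{d+D}.$$
Column $j$ of $P_tE$ is the sum, over rows $i$ that are not heavy, of $E_{ij}$ times column $i$ of $P_t$. These columns have norm at most $\sqrt{R_t}/\sigma_n$, and $s\le R_t$. Since $R_t\ge1$, (5) gives
$$\|P_t(E+E')^{\{j\}}\|_F\le CL\sigma_n\sqrt{R_t}.$$
Thus $N_t=P_t(E+E')$ satisfies (3) with $\varepsilon=\beta/4$, provided that $C_1$ is large.

During the stage, each fresh entry is drawn independently with probability at most $Tq_n$. Bernstein's inequality therefore gives, for each column $j$,
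$$\sum_i\Phi_{ij}^2\le2Tq_n\sum_{i:\,(i,j)\text{ fresh at the start}}(W_{ij}-M_{ij})^2+CL. \tag{6}$$
There are at most $CL^2D$ events above. For suitable constants, all of them hold with probability at least $1-(d+D)^{-2}$. None depends on $J$, and the rest of the proof is deterministic.

*Step 2: contraction.* Fix $J$ and $r\ge1$. Let $M_0$ be a best rank-$r$ approximation of $M^J$, and put
$$\zeta_n=\|M^J-M_0\|_F+L^2\sigma_n\sqrt{r(d+D)}.$$
Let $a_n$ be the Frobenius norm of $(W-M)^J$ over the entries that are fresh at the start of stage $n$. Let $\phi_n$ be the value of $\|\Phi^J\|_F$ in that stage. Drawn entries are frozen, so
$$\|(A-M)^J\|_F\le(1-\beta)a_n+\Big(\sum_{l<n}\phi_l^2\Big)^{1/2}.$$
Clipping does not increase the error. Lemma 1 and (6) give
$$a_{n+1}\le\Big(1-\frac{3\beta}4\Big)a_n+2\Big(\sum_{l<n}\phi_l^2\Big)^{1/2}+3\sqrt T\phi_n+C\zeta_n,\qquad \phi_n^2\le2Tq_na_n^2+CLD. \tag{7}$$

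We show by induction that $a_n\le C_2\zeta_n$. For $n=0$ this follows from $a_0\le\gamma\sqrt{dD}$. Suppose that it holds up to $n$. The sequence $q_l\zeta_l^2$ is nondecreasing, so
$$\phi_l^2\le2Tq_nC_2^2\zeta_n^2+CLD\qquad(l\le n).$$
Since $N,T\le CL$ and $q_n\le c_1/L^2$, the two terms of (7) that involve the $\phi_l$ sum to at most $C\sqrt{c_1}\,C_2\zeta_n+C\zeta_n$. Choose $c_1$ so that $C\sqrt{c_1}\le\beta/4$, and then choose $C_2$ large. We obtain
$$a_{n+1}\le(1-\beta/4)C_2\zeta_n\le C_2\zeta_{n+1}.$$

Finally, the same bounds give
$$\|(\widehat M-M)^J\|_F^2=a_N^2+\sum_{l<N}\phi_l^2\le C\zeta_N^2 .$$
This also covers $N=0$. The bound on $\sigma_N$ completes the proof. ∎

### A.5 Proof of Theorem 4

*Step 1: the prior.* Put $\delta=1/x\le1/2$. Define $\alpha$ by $pd\alpha^2=c_2k^{-9}\Xi$, with $c_2$ small. Since $\Xi\le pd$, we may assume that $3\alpha\le\gamma$.

Draw uniform sign vectors $u\in\{\pm1\}^d$ and $w\in\{\pm1\}^D$. Put each source in $S$ independently with probability $\delta$. On the columns of $S$, set $M_{ij}=\alpha u_iw_j$. Elsewhere set $M_{ij}=u_iz_{ij}$, where the columns of $z$ are independent and distributed as follows.

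- In case (i), they are uniform on $\{\pm\alpha\}^d$.
- In case (ii), they are uniform on the vectors of $\{\pm\alpha'\}^d$ with zero sum, where
$$\tanh^2(\alpha'/2)=\tanh^2(\alpha/2)\,\frac{\delta(d-1)}{1-\delta}.$$

The last right-hand side is at most $\alpha^2d/(2x)\le c_2/2$, because $\Xi\le px$. Hence $\alpha'\le\gamma$. This choice makes the outside columns cancel the covariance between rows created by $S$.

Put $\theta_e=M_e/\alpha$ in case (i), and $\theta_e=\tanh(M_e/2)/\tanh(\alpha/2)$ in case (ii). In both cases, the law of $(B_e,Y_e)$ has the form $Q_e+\theta_eQ_e'$, where $Q_e'$ has total mass zero, and
$$\int\frac{(dQ_e')^2}{d(Q_e+\theta_eQ_e')}\le\chi:=Cp\alpha^2\le\frac14 .$$
Indeed, in case (i) the integral equals $\frac p4\big(e^{G(\pm3\alpha)-2G(\pm\alpha)+G(\mp\alpha)}-1\big)$, with $G=G^{v(e)}$. In case (ii) it equals $p\tanh^2(\alpha/2)/(1-\tanh^2(M_e/2))$.

Fix an entry $e_0$ and condition on $v(e_0)\in S$, so that $\theta_{e_0}^2=1$. We will show that every polynomial $f$ of degree at most $k$ satisfies
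$$\mathbb E(f-\theta_{e_0})^2\ge1/2. \tag{8}$$
This suffices. Summing over $e_0$ gives a Bayes risk on $S$ of at least $\delta dD\alpha^2/2=d^2\alpha^2/2$. Since $r_S=1$ and $\mathbb E(d+D_S)=2d$, the price is then at least $pd\alpha^2/4$.

*Step 2: moments.* Given $u$, the sources are independent. Let $U$ be a nonempty set of at most $k$ entries in one source other than $v(e_0)$. Then
$$\mathbb E\Big[\prod_{e\in U}\theta_e\,\Big|\,u\Big]=b_U\prod_{(i,j)\in U}u_i,$$
where $b_U=0$ unless each column contains an even number of entries of $U$. When this parity condition holds, $b_U=\delta$ in case (i).

In case (ii), the product of $2l$ distinct coordinates of a uniform balanced sign vector has mean
$$(-1)^l\prod_{a=1}^l\frac{2a-1}{d-2a+1}.$$
An outside column with $2l\le k$ entries therefore contributes a factor of absolute value at most $(2\delta d)^l(2k/d)^l=(4\delta k)^l$. Thus, in both cases,
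$$|b_U|\le\delta(8k)^{|U|/2}. \tag{9}$$
In case (ii), the choice of $\alpha'$ also gives $b_U=0$ whenever $|U|=2$.

*Step 3: cumulants.* For any set $U$ of at most $k$ entries, let $\mathcal K_U$ be the joint cumulant of $\theta_{e_0}$ and $(\theta_e)_{e\in U}$. Expand it as a sum, over partitions, of products of moments. In a nonzero term, each block meets every row and every column an even number of times.

Consequently, if $\mathcal K_U\ne0$, then $|U|=2s+1$ for some $s$. Moreover, $U$ uses at most $s$ rows and $s$ columns besides those of $e_0$, and it has an entry in the column of $e_0$. Let $h$ be the number of sources other than $v(e_0)$ that $U$ meets. Each of them holds at least two entries of $U$, and at least four in case (ii). Hence $h\le s$ in case (i), and $h\le s/2$ in case (ii).

For $s=0$, we have $U=\{e_0\}$ and $\mathcal K_U=1$. For $s\ge1$, the coefficients in the expansion have total absolute value at most $(2s+2)^{2s+2}\le(2k)^{4s}$. By (9),
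$$|\mathcal K_U|\le(2k)^{4s}(8k)^s\delta^h .$$
To count the sets with given $s$ and $h$, choose the rows, the sources, the columns and then the entries. This gives at most $d^sV^h(km)^sk^{6s}$ sets.

Now $\delta^2V=y/x$. Put $\Theta=1\vee(y/x)$ in case (i), and $\Theta=1\vee\sqrt{y/x}$ in case (ii). Then
$$\sum_{|U|\le k}\mathcal K_U^2\chi^{|U|}\le\chi\Big(1+\sum_{s\ge1}(s+1)\big(2^{14}k^{17}\chi^2dm\,\Theta\big)^s\Big).$$
In both cases $\Xi^2\le y/\Theta$, so
$$\chi^2dm\,\Theta\le C(pd\alpha^2)^2\,\Theta/y\le Cc_2^2k^{-18}.$$
For $c_2$ small, the sum is at most $2\chi\le1/2$. Lemma B.1 now gives (8). ∎

## Appendix B. Technical lemmas

### B.1 Proof of Lemma 1

*Step 1: dimensions.* Let $\Gamma_{t+1}$ be the active set at the end of level $t$. Its leverages sum to less than $R_t/4$. By (4), fewer than $R_t/2$ singular values of $H_t^{\Gamma_{t+1}}$ exceed $\Lambda$. Thus $\operatorname{rank}P_{t+1}\le R_{t+1}$, and in particular $P_T=0$. The ranges of the $P_t$ are nested, because $H_t=P_tH_t$.

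For $t<T$, let $J_t$ be the set of columns of $J$ retired at level $t$. Let $J_T$ be the set of those never retired. Put $\Delta=A^J-M_0$.

*Step 2: bias.* By construction, $\|(P_l-P_{l+1})H_l^{\Gamma_{l+1}}\|\le\Lambda$. Together with (3), this gives
$$\|(P_l-P_{l+1})(A+F_l)^{\Gamma_{l+1}}\|\le2\Lambda .$$
The projections $P_l-P_{l+1}$, for $l<t$, are mutually orthogonal and sum to $I-P_t$. Also $J_t\subseteq\Gamma_{l+1}$ for $l<t$. Hence
$$(I-P_t)A^{J_t}=O-F,\qquad \|O\|\le2\Lambda\sqrt T,\qquad\|F\|_F\le\sqrt T\,\|\Phi^{J_t}\|_F .$$
The matrix $Q=(I-P_t)M_0^{J_t}=O-F-(I-P_t)\Delta^{J_t}$ has rank at most $r$. Taking the inner product of this identity with $Q$ gives
$$\|Q\|_F\le\sqrt r\,\|O\|+\|F\|_F+\|(I-P_t)\Delta^{J_t}\|_F .$$
We have $P_tA^{J_t}-M_0^{J_t}=P_t\Delta^{J_t}-Q$, and the two terms are orthogonal. By Minkowski's inequality,
$$\|P_tA^{J_t}-M_0^{J_t}\|_F\le\|\Delta^{J_t}\|_F+\sqrt T\,\|\Phi^{J_t}\|_F+2\Lambda\sqrt{rT}. \tag{10}$$

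*Step 3: variance.* Fix $t<T$, and list $J_t$ as $j_1,\dots,j_n$ in order of retirement. When $j_a$ is retired, the active set contains $\{j_a,\dots,j_n\}$. The leverage of $j_a$ in this smaller set is therefore at least $R_t/(4D)$. Telescoping (4), with $H=H_t$, gives
$$f(J_t)\ge\frac{|J_t|R_t}{4D}.$$
By (3), the quantity $\nu_t=\|N_t^{J_t}\|_F^2$ thus satisfies $\nu_t\le\varepsilon^2\Lambda^2f(J_t)/6$.

We now bound $f(J_t)$ from above. Since $\|H_t\|\le\gamma\sqrt{dD}+\Lambda$, the largest $r$ singular values contribute at most $CrL$. For the others, we use $\log(1+z)\le z$ and compare $H_t^{J_t}$ with $P_tM_0^{J_t}$, which has rank at most $r$. By the Eckart–Young theorem,
$$\Lambda^2f(J_t)\le CrL\Lambda^2+3\big(\|\Delta^{J_t}\|_F^2+\|\Phi^{J_t}\|_F^2+\nu_t\big).$$
Combining the last two bounds and absorbing $\nu_t$ gives
$$\nu_t\le CrL\Lambda^2+\varepsilon^2\big(\|\Delta^{J_t}\|_F^2+\|\Phi^{J_t}\|_F^2\big). \tag{11}$$

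*Step 4: summation.* On $J_t$, the output is $P_tA+P_tF_t+N_t$ if $t<T$, and $0=P_TA$ if $t=T$. The sets $J_t$ partition $J$. Summing (10) and (11) in $\ell_2$ over $t$ gives
$$\|\widehat A^J-M_0\|_F\le(1+\varepsilon)\|\Delta\|_F+(\sqrt T+2)\|\Phi^J\|_F+C\Lambda\sqrt{rT(T+L)} .$$
Since $1\le T\le3L$, the lemma follows. ∎

### B.2 A lemma for the proof of Theorem 4

The following is a version of the cumulant bound of Schramm and Wein (2022).

**Lemma B.1.** Let $\theta$ be a bounded random vector. Given $\theta$, let the $O_e$ be independent with laws $Q_e+\theta_eQ'_e$, which have all moments. Suppose that
$$\xi_e=\frac{dQ'_e}{d(Q_e+\theta_eQ_e')}(O_e)$$
has conditional mean zero and conditional variance at most $\chi$. Let $\mathcal K_U$ be the joint cumulant of $\theta_{e_0}$ and $(\theta_e)_{e\in U}$. Then every polynomial $f$ of degree at most $k$ in the $O_e$ satisfies
$$\mathbb E(f-\theta_{e_0})^2\ge\mathbb E\theta_{e_0}^2-\sum_{|U|\le k}\mathcal K_U^2\chi^{|U|}.$$

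*Proof.* Write $\theta^U$ and $\xi^U$ for products over $U$. The function $g(\theta)=\mathbb E[f\mid\theta]$ is a multi-affine polynomial of degree at most $k$, and $\mathbb E[f\xi^U\mid\theta]=\partial_Ug(\theta)$. Grouping the moment–cumulant formula by the block that contains $\theta_{e_0}$ gives
$$\mathbb E[\theta_{e_0}\theta^{U'}]=\sum_{U\subseteq U'}\mathcal K_U\,\mathbb E\theta^{U'\setminus U}.$$
Therefore
$$\mathbb E[\theta_{e_0}f]=\sum_{|U|\le k}\mathcal K_U\,\mathbb E\,\partial_Ug=\mathbb E[f\varphi],\qquad \varphi=\sum_{|U|\le k}\mathcal K_U\xi^U .$$
The $\xi^U$ are orthogonal, so $\mathbb E\varphi^2\le\sum_{|U|\le k}\mathcal K_U^2\chi^{|U|}$. The claim follows from $\mathbb Ef^2-2\mathbb E[f\varphi]\ge-\mathbb E\varphi^2$. ∎

## References

- Abdullah, A., Andoni, A., Kannan, R. and Krauthgamer, R. (2014). Spectral approaches to nearest neighbor search. *FOCS*.
- Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.
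- Alaya, M. Z. and Klopp, O. (2019). Collective matrix completion. *JMLR* 20. arXiv:1807.09010.
- Blum, A. and Lykouris, T. (2020). Advancing subgroup fairness via sleeping experts. *ITCS*.
- Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*.
- Chen, Y., Xu, H., Caramanis, C. and Sanghavi, S. (2016). Matrix completion with column manipulation. *IEEE Trans. Inform. Theory* 62.
- Cohen, M. B., Musco, C. and Pachocki, J. (2016). Online row sampling. *APPROX*.
- Diakonikolas, I., Kane, D. and Tzamos, C. (2021). Forster decomposition and learning halfspaces with noise. *NeurIPS*.
- Donahue, K. and Kleinberg, J. (2021). Model-sharing games. *AAAI*.
- Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.* 68.
- Eriksson, B., Balzano, L. and Nowak, R. (2012). High-rank matrix completion. *AISTATS*. arXiv:1112.5629.
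- Freund, Y., Schapire, R., Singer, Y. and Warmuth, M. (1997). Using and combining predictors that specialize. *STOC*.
- Hardt, M. and Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. *COLT*.
- He, Y., Li, Z., Liu, D., Qin, K. and Xie, J. (2024). Representational transfer learning for matrix completion. arXiv:2412.06233.
- Klopp, O., Lounici, K. and Tsybakov, A. B. (2017). Robust matrix completion. *Probab. Theory Related Fields* 169.
- Liu, D., Xie, Y. and Weng, H. (2025). Transfer learning for matrix completion. arXiv:2507.02248.
- Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.
- Mao, C. and Wein, A. S. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
- Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.
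- Tosh, C. and Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Wintenberger, O. (2017). Optimal learning with Bernstein online aggregation. *Mach. Learn.* 106.
- Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.
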